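# The Rank of Operator-Regularized Covariance Function Estimators for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace-norm regularization on a reproducing kernel Hilbert space was introduced to functional data analysis to obtain, in one step, a covariance estimator that is positive semi-definite, accurate and of low rank. This paper determines its rank. We consider $n$ mean-zero curves in a Sobolev space of order $r\ge2$, each observed with noise at $m$ independent random times, under moment conditions. Suppose that the true rank is finite, and that the tuning parameter $\lambda$ is at least of the rate-optimal order and is $o(m^{-1}n^{-1/2})$. Then the estimated rank is asymptotic to $c_*\{nm(m-1)\lambda^2\}^{-1/(4r-1)}$, with an explicit constant $c_*$. For $r=2$, bounded $m$ and rate-optimal tuning, it grows like $n^{3/35}$. With the Sobolev norm held fixed, no nonrandom convex spectral penalty both attains the minimax rate and recovers every finite rank, including zero, when $m=O(n^{1/2})$. The trace norm does both when $m/n^{1/2}\to\infty$. Finally, letting the Hilbert norm depend on $\lambda$ removes the conflict for all $m\ge2$. The resulting convex estimator is minimax rate optimal and rank consistent, and its worst-case rank has the smallest order possible for a rate-optimal estimator.

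## 1 Introduction

Functional data analysis (FDA) relies on the covariance function to summarize random curves by a few components. Let $X_1,\dots,X_n$ be independent copies of a mean-zero process $X$ on $[0,1]$ with covariance function $C_0$. The observations are
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,m.$$
The rank of an estimator of $C_0$ is the number of components passed on to prediction or regression. Traditionally it is chosen after smoothing, by an information criterion (Yao et al., 2005; Li et al., 2013).

Wong and Zhang (2019) proposed to merge the two steps. They assume that $X$ belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H$, view a covariance function as an operator on $\mathcal H$, and penalize its spectrum over the positive semi-definite cone. The trace-norm penalty is meant to select the rank automatically. Their theory and its extension by Wang et al. (2022) give rates of convergence, as do recent studies of other estimators (Gupta and Sriperumbudur, 2026; Yan and Yao, 2026). To our knowledge, the evidence about the rank has remained numerical. We ask how many components the estimator has, and whether one convex program can achieve both the optimal rate and the correct rank.

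The closest work is Bach (2008). For matrices of fixed size, he showed that rank consistency of trace-norm regularization requires a tuning parameter of larger order than $n^{-1/2}$, and he proposed an adaptive remedy based on a pilot estimator. Leng et al. (2006) found a related conflict for the lasso. In multiple functional linear regression, arXiv:2612.20763 shows that tuning a matrix elastic net to recognize a zero coefficient precludes the uniform prediction rate considered there. Theorem 2 below has the same flavor. Koltchinskii et al. (2015) bound the risk of an $L^2$ trace penalty on a sieve, for curves observed continuously in white noise.

We obtain three results for Sobolev sample paths and independent random designs, under the moment conditions of Section 4.1.

First, we prove a limit law for the rank, with its exact constant. For bounded $m$ and rate-optimal tuning, the rank diverges polynomially even if $C_0$ has rank one. The estimator has no closed form. We compare its rank with the number of positive eigenvalues of a random operator, and count these by random matrix theory.

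Second, we show that replacing the trace norm by another convex spectral penalty does not help. For bounded $m$, a nonrandom penalty that recovers every finite rank, including zero, has worst-case squared error of larger order than $n^{-1/2}$, however smooth the curves are. The conflict ends at $m\asymp n^{1/2}$, well beyond the usual sparse-to-dense transition $m\asymp n^{1/(2r)}$.

Third, we show that the goal of one-step estimation is attainable. It suffices to take the trace norm with respect to an equivalent Sobolev norm that depends on $\lambda$. With probability tending to one, the new estimator does not overestimate the rank at any tuning parameter between the rate-optimal order and one.

Section 2 defines the estimators and Section 3 gives their optimality conditions. Section 4 states the results. All proofs are in the supplement that follows.

## 2 Methodology

### 2.1 Spectral decompositions

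Fix an integer $r\ge2$. Let $\mathcal H$ be the Sobolev space on $[0,1]$ with reproducing kernel $K$ and squared norm
$$\|f\|_{\mathcal H}^2=\sum_{l=0}^{r-1}\Big(\int_0^1 f^{(l)}\Big)^2+\int_0^1 (f^{(r)})^2 .$$
A symmetric $C\in\mathcal H\otimes\mathcal H$ defines an operator on $\mathcal H$ that sends $f$ to $s\mapsto\langle C(s,\cdot),f\rangle_{\mathcal H}$. Denote its eigenvalues by $\tau_k(C)$ and its trace norm by $\Psi(C)=\sum_k|\tau_k(C)|$. Let $\mathcal S^+$ be the positive semi-definite cone. Note that $\Psi(C_0)=E\|X\|_{\mathcal H}^2$.

Let $p$ be the density of the time points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(p)$ or $L^2(p\otimes p)$. The integral operator $Cf=\int C(\cdot,t)f(t)p(t)\,dt$ has eigenvalues $\zeta_1(C)\ge\zeta_2(C)\ge\cdots$ when $C\in\mathcal S^+$. It defines the bilinear form $C[f,g]=\langle Cf,g\rangle$.

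For any bilinear form we abbreviate $A[f]=A[f,f]$, and we put $I[f]=\|f\|_{\mathcal H}^2$. The index $\operatorname{ind}(A)$ is the largest dimension of a subspace on which $A$ is positive definite. Define
$$N(x)=\operatorname{ind}(C_0-xI),\qquad x>0.$$
This counts the components of $C_0$ that survive a penalty of size $x$. It increases to $\operatorname{rank}(C_0)$ as $x\downarrow0$.

### 2.2 Spectrally regularized estimators

Put $Z_{ijk}=Y_{ij}Y_{ik}$ and $\sigma_n=\{nm(m-1)\}^{-1/2}$, and let
$$\langle F,G\rangle_n=\sigma_n^2\sum_i\sum_{j\ne k}F(T_{ij},T_{ik})\,G(T_{ij},T_{ik}).$$
The quadratic loss is $\|Z-C\|_n^2$. The class of Wong and Zhang (2019) consists of the estimators
$$\hat C_\psi\in\arg\min_{C\in\mathcal S^+}\Big\{\tfrac12\|Z-C\|_n^2+\sum_k\psi(\tau_k(C))\Big\},\tag{1}$$
where $\psi$ is non-decreasing and $\psi(0)=0$. We also consider
$$\hat C_{\lambda,\nu}\in\arg\min_{C\in\mathcal S^+}\Big\{\tfrac12\|Z-C\|_n^2+\lambda\Psi(C)+\nu\int_0^1C(t,t)\,dt\Big\}.\tag{2}$$
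Their trace-norm estimator is $\hat C_\lambda=\hat C_{\lambda,0}$, up to a factor of two in $\lambda$. The new estimator is
$$\tilde C_\lambda=\hat C_{\lambda,\nu(\lambda)},\qquad \nu(\lambda)=\lambda^{(2r+1)/(4r+1)}.$$
It has a single tuning parameter. Combining an RKHS penalty with an $L^2$ penalty is a familiar device in sparse additive models (Meier et al., 2009; Koltchinskii and Yuan, 2010).

## 3 Computational issues

If $C=\sum_lf_l\otimes f_l$, the penalty in (2) equals $\sum_l\omega[f_l]$, where
$$\omega[f]=\lambda\|f\|_{\mathcal H}^2+\nu\int_0^1f^2 .$$
It is therefore the trace norm for the RKHS with squared norm $\omega$. The representer theorem and the algorithm of Wong and Zhang (2019) apply after a change of kernel. Neither $p$ nor the error variance is needed.

In this RKHS, project each $f_l$ onto the span of the kernel sections at the time points. The loss is unchanged, and the penalty strictly decreases unless every $f_l$ already lies in the span. Hence minimizers exist and all have finite rank. Our results hold for every minimizer.

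Define the residual form $\mathcal R_C[f,g]=\langle Z-C,f\otimes g\rangle_n$. Perturbing a minimizer $\hat C$ of (2) by a small multiple of $f\otimes f$ gives
$$\mathcal R_{\hat C}[f]\le\omega[f]\quad(f\in\mathcal H),\qquad\text{with equality for } f\in\operatorname{range}(\hat C).\tag{3}$$
Equality holds because both signs of the perturbation are feasible on the range.

## 4 Asymptotic properties

### 4.1 Assumptions

Throughout, $n\to\infty$ and $m=m_n\ge2$ is arbitrary.

**Assumption 1.** The $T_{ij}$ are i.i.d. with a continuous, strictly positive density $p$ on $[0,1]$.

**Assumption 2.** The $\varepsilon_{ij}$ are i.i.d. with mean zero and positive variance. Curves, times and errors are mutually independent.

**Assumption 3.** $EX=0$ and $E\|X\|_{\mathcal H}^{16r}+E|\varepsilon|^{16r}\le M$. Moreover, $E\langle X,f\rangle^4\le M(E\langle X,f\rangle^2)^2$ for all $f\in L^2(p)$.

Let $\mathcal P$ be the class of these models for fixed $r$, $p$ and $M$. We take $M$ so large that $\mathcal P$ contains every centered Gaussian model with $E\|X\|_{\mathcal H}^2\le1$ and standard normal errors. Fix any $c_0>0$ and put
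$$\lambda_n=(nm)^{-2r/(2r+1)}+n^{-1},\qquad\lambda_0=c_0\lambda_n .$$
We call $(\lambda,\nu)$ *admissible* if $\lambda_0\le\lambda\le1$ and $0\le\nu\le\nu(\lambda)$.

### 4.2 Rate of convergence

The following proposition is a tool for the study of the rank. Rates of this form, up to logarithms, appear in Cai and Yuan (2010) and Wang et al. (2022). We need a version that is uniform in the tuning parameters.

**Proposition 1.** *Uniformly over $\mathcal P$,*
$$\sup_{(\lambda,\nu)\text{ admissible}}\big\{\lambda^{-1}\|\hat C_{\lambda,\nu}-C_0\|_2^2+\Psi(\hat C_{\lambda,\nu})\big\}=O_p(1).$$
*No estimator has squared error $o_p(\lambda_n)$ uniformly over $\mathcal P$.*

An estimator is *rate optimal* if its squared error is $O_p(\lambda_n)$ uniformly over $\mathcal P$. It is *rank consistent* if it has the correct rank with probability tending to one under each finite-rank model in $\mathcal P$, including those with $C_0=0$.

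### 4.3 Rank of the trace-norm estimator

For independent errors $\varepsilon,\varepsilon'$, let
$$v(s,t)=p(s)p(t)\operatorname{var}[\{X(s)+\varepsilon\}\{X(t)+\varepsilon'\}].$$
This function is continuous and positive. Put $\beta=1-1/(2r)$. The equation
$$u(s)=\int_0^1v(s,t)\,u(t)^{-\beta}\,dt$$
has a unique positive continuous solution, because the corresponding map of $\log u$ is a $\beta$-contraction in the supremum norm. Define
$$c_*=\frac{4r-1}{2\pi}\,\sin\Big(\frac{\pi}{4r-1}\Big)\Big(2r\sin\frac{\pi}{2r}\Big)^{-4r/(4r-1)}\int_0^1u(s)^{1/(2r)}\,ds .$$

**Theorem 1.** *Fix a model in $\mathcal P$. Let $\lambda\to0$ be nonrandom with $\lambda\ge\lambda_0$, and put*
$$B=\{nm(m-1)\lambda^2\}^{-1/(4r-1)}.$$

*(a) For every $\epsilon\in(0,1)$,*
$$N\{(1+\epsilon)\lambda\}-O_p(B)\le\operatorname{rank}(\hat C_\lambda)\le N\{(1-\epsilon)\lambda\}+O_p(B).$$

*(b) If $B\to\infty$, then $\min_{\lambda_0\le\lambda'\le\lambda}\operatorname{rank}(\hat C_{\lambda'})\ge\{c_*-o_p(1)\}B$.*

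*(c) Suppose that $B\to\infty$ and $N(x\lambda)=o(B)$ for every $x>0$. The latter holds whenever $C_0$ has finite rank. Then*
$$\operatorname{rank}(\hat C_\lambda)/B\to c_*\quad\text{in probability.}$$

For bounded $m$ and $\lambda\asymp\lambda_n$, we have $B\asymp n^{(2r-1)/\{(2r+1)(4r-1)\}}$. For $r=2$ this is $n^{3/35}$, and $c_*\approx0.147\int u^{1/4}$. Such slow growth is hard to see in a simulation of moderate size. Part (b) also covers any data-driven tuning parameter that falls in $[\lambda_0,\lambda]$.

### 4.4 Other convex spectral penalties

**Theorem 2.** *Let $\hat C_\psi$ solve (1) with a nonrandom convex $\psi=\psi_n$. Suppose that, under one model in $\mathcal P$ of finite rank $R\ge0$,*
$$\Pr\{\operatorname{rank}(\hat C_\psi)\le R\}\to1\quad\text{and}\quad\|\hat C_\psi-C_0\|_2\,\|\hat C_\psi-C_0\|_{\mathcal H\otimes\mathcal H}=o_p(1).$$
*Then there is a sequence of rank-one Gaussian models in $\mathcal P$ along which $\|\hat C_\psi-C_0\|_2^2/\sigma_n\to\infty$ in probability.*

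The second hypothesis holds for any consistent estimator whose RKHS norm is bounded in probability. For $R=0$ it follows from the first.

**Corollary 1.** *If $m=O(n^{1/2})$, no estimator (1) with nonrandom convex $\psi_n$ is both rate optimal and rank consistent. If $m/n^{1/2}\to\infty$, then $\hat C_{\lambda_n}$ is both.*

### 4.5 Simultaneous optimality in rate and rank

**Theorem 3.** *There is a constant $c=c(r,p,M)$ with the following property. For every $\epsilon\in(0,1)$, with probability tending to one uniformly over $\mathcal P$,*
$$(1-\epsilon)\zeta_k(C_0)-c\lambda^{1/2}\le\zeta_k(\tilde C_\lambda)\le\big\{(1+\epsilon)\zeta_k(C_0)-\nu(\lambda)/c\big\}_+\tag{4}$$
*and*
$$\operatorname{rank}(\tilde C_\lambda)\le\min\{\operatorname{rank}(C_0),\,c\lambda^{-1/(4r+1)}\}\tag{5}$$
*hold simultaneously for all $k\ge1$ and $\lambda\in[\lambda_0,1]$. In particular, $\tilde C_{\lambda_n}$ is rate optimal and rank consistent.*

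*Conversely, if $\lambda\to0$, no estimator has both squared error $O_p(\lambda)$ and rank $o_p(\lambda^{-1/(4r+1)})$ uniformly over $\mathcal P$.*

Since the bounds are simultaneous, any data-driven $\hat\lambda\in[\lambda_0,1]$ with $\hat\lambda=o_p(1)$ gives a rank-consistent estimator. The threshold $\nu(\lambda)$ is polynomially smaller than the error bound $\lambda^{1/2}$. Thus the upper bound in (4) does not follow from Proposition 1 by eigenvalue perturbation.

These results do not cover fixed or dependent designs, an estimated mean, or non-convex penalties.

## Supplement: technical details

### S1 Preliminaries

Constants in $\lesssim$ depend only on $r,p,M,c_0$, except in Section S4. Write $\sigma=\sigma_n$ and note that
$$\sigma^2\le(nm)^{-1}\le\lambda_n^{1+1/(2r)}.\tag{6}$$

The index is monotone, and it drops by at most $q$ on restriction to a subspace of codimension $q$. It is also subadditive, because a form of index $q$ is non-positive on a subspace of codimension $q$.

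**The kernel.** Let $K=\sum_k\kappa_ke_k\otimes e_k$ be the Mercer expansion in $L^2(p)$, with decreasing eigenvalues $\kappa_k\asymp k^{-2r}$. Apply the inequality $\|f\|_\infty\lesssim\|f\|_2^{1-1/(2r)}\|f\|_{\mathcal H}^{1/(2r)}$ on the span of $e_1,\dots,e_q$. This gives $\sum_{k\le q}e_k(t)^2\lesssim q$.

Call a non-negative, non-increasing, summable sequence $a$ a *weight*, and write $|a|_s$ for its $\ell^s$ norm. Summation by parts gives
$$\sup_t\sum_ka_ke_k(t)^2\lesssim|a|_1.\tag{7}$$

For symmetric $\Delta=\sum\Delta_{jk}e_j\otimes e_k$, the trace and Frobenius norms of the matrix $\{\Delta_{jk}(\kappa_j\kappa_k)^{-1/2}\}$ are $\Psi(\Delta)$ and $\|\Delta\|_{\mathcal H\otimes\mathcal H}$. By Cauchy–Schwarz,
$$\|\Delta\|_\diamond^2:=\sum_{j,k}(\kappa_j\kappa_k)^{-1/2}\Delta_{jk}^2\le\|\Delta\|_2\|\Delta\|_{\mathcal H\otimes\mathcal H}\le\|\Delta\|_2\Psi(\Delta).\tag{8}$$

**The noise.** Write $\eta=(T,\varepsilon)$ and $Y=X(T)+\varepsilon$. Primes denote a second observation on the same curve. For a Hilbert-valued $h(X,\eta,\eta')$, put
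$$h^\circ=h-E(h\mid X,\eta)-E(h\mid X,\eta')+E(h\mid X),\qquad\mathbb Uh=\sigma^2\sum_i\sum_{j\ne k}h^\circ(X_i,\eta_{ij},\eta_{ik}).$$
Split the inner sum into $j<k$ and $j>k$. Apply Burkholder's inequality in the larger index and then, conditionally, in the smaller. For fixed $\rho\ge2$ this gives
$$\Big\|\sum_{j\ne k}h^\circ(X,\eta_j,\eta_k)\Big\|_{L^\rho}\lesssim m\|h\|_{L^\rho},\qquad\text{and so}\qquad E\|\mathbb Uh\|^2\lesssim\sigma^2E\|h\|^2.\tag{9}$$

Let $C_n=n^{-1}\sum_iX_i\otimes X_i$, and define
$$\begin{aligned}
U[f,g]&=(nm)^{-1}\textstyle\sum_{i,j}\langle X_i,f\rangle\{Y_{ij}g(T_{ij})-\langle X_i,g\rangle\},\\
D[f,g]&=(nm)^{-1}\textstyle\sum_{i,j}f(T_{ij})g(T_{ij})-\langle f,g\rangle,\\
W[f,g]&=\mathbb U\big[\{YY'-C_0(T,T')\}f(T)g(T')\big],\\
V_\Delta[f,g]&=\mathbb U\big[\Delta(T,T')f(T)g(T')\big].
\end{aligned}$$
Hoeffding's decomposition, conditional on the curves, gives
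$$\mathcal R_C[f]=C_n[f]-C[f]+2U[f]-2D[Cf,f]+W[f]-V_{C-C_0}[f].\tag{10}$$

For weights $a,b$ and a form $A$, let $A^{a,b}$ be the matrix $\{(a_jb_k)^{1/2}A[e_j,e_k]\}$.

**Lemma 1.** *For all weights $a,b$:*

*(i) $E\|W^{a,b}\|_F^2\lesssim\sigma^2|a|_1|b|_1$.*

*(ii) For $2\le\rho\le8r$,*
$$E\|W^{a,b}\|_{\rm op}\lesssim\sigma\big\{(|a|_{\rho/2}|b|_1)^{1/2}+(|a|_1|b|_{\rho/2})^{1/2}+n^{1/\rho-1/2}(|a|_1|b|_1)^{1/2}\big\}.$$

*(iii) There is a random variable $\Xi_a$ with $E\Xi_a^2\lesssim\sigma^2|a|_1^2$ such that $\|V_\Delta^{a,a}\|_F\le\Xi_a\|\Delta\|_\diamond$ for all $\Delta$.*

*Proof.* The conditional variance of $YY'$ given $T,T'$ is bounded. Hence (9) gives
$$EW[f,g]^2\lesssim\sigma^2\|f\|_2^2\|g\|_2^2,\tag{11}$$
which proves (i).

For (ii) we use the noncommutative Rosenthal inequality (Junge and Xu, 2008). For independent centered matrices $S_i$ and Schatten norms $\|\cdot\|_{(\rho)}$, it bounds $(E\|\sum S_i\|_{(\rho)}^\rho)^{1/\rho}$ by a constant depending only on $\rho$ times
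$$\Big\|\sum ES_iS_i^\top\Big\|_{(\rho/2)}^{1/2}+\Big\|\sum ES_i^\top S_i\Big\|_{(\rho/2)}^{1/2}+\Big(\sum E\|S_i\|_{(\rho)}^\rho\Big)^{1/\rho}.$$
Let $S_i$ be the contribution of curve $i$ to a finite section of $W^{a,b}$. By (11), $\sum ES_iS_i^\top\preceq c\sigma^2|b|_1\operatorname{diag}(a)$, and likewise for the transpose. By (7) and (9), $\|S_i\|_F$ has $L^\rho$ norm $\lesssim\sigma n^{-1/2}(|a|_1|b|_1)^{1/2}$. Letting the section grow proves (ii).

For (iii), take $\Xi_a^2=\sum_{j,k}(\kappa_j\kappa_k)^{1/2}\|V^{a,a}_{e_j\otimes e_k}\|_F^2$ and use Cauchy–Schwarz. The moment bound follows from (7), (9) and $\sum\kappa_k^{1/2}<\infty$. ∎

### S2 Proof of Proposition 1

*Step 1: the noise term.* We claim that for each $t\ge1$ and large $n$, simultaneously for all symmetric $\Delta$,
$$|\langle Z-C_0,\Delta\rangle_n|\le\Gamma_t\big\{(t\lambda_n)^{1/2}\|\Delta\|_2+t^{1/2-r}\lambda_n\Psi(\Delta)\big\},\tag{12}$$
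where $E\Gamma_t\lesssim1$ with a constant independent of $t$.

Put $Q=t\lambda_n^{-1/(2r)}$, so that $Q\le n$ for large $n$. By (6),
$$\{Q/(nm)\}^{1/2}\le(t\lambda_n)^{1/2},\qquad Q^{1/2-r}(nm)^{-1/2}\le t^{1/2-r}\lambda_n .$$
We treat the terms of (10) with $C=C_0$ in turn. First, $E\|C_n-C_0\|_2^2\lesssim1/n$.

Second, the entries $U_{jk}=U[e_j,e_k]-D[C_0e_j,e_k]$ satisfy $\sum_jEU_{jk}^2\lesssim1/(nm)$ for each $k$, by Parseval's identity. Apply Cauchy–Schwarz against $\|\Delta\|_2$ for $k\le Q$, and against $\|\Delta\|_{\mathcal H\otimes\mathcal H}$ for $k>Q$. This yields the two coefficients displayed above.

Third, split the matrix $\{W[e_j,e_k]\}$ into blocks $[A,2A)\times[A',2A')$, where $A,A'$ are powers of two. By symmetry take $A\le A'$. Put $\gamma=1/(4r)$. By Lemma 1(i), the blocks with $AA'\le QA^{-\gamma}$ have total expected squared Frobenius norm $\lesssim\sigma^2Q\sum_AA^{-\gamma}\lesssim\sigma^2Q$.

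On any other block, $\Delta$ has trace norm $\lesssim(AA')^{-r}\Psi(\Delta)$. By Lemma 1(ii) with $\rho=4$, the expected operator norm of $W$ there is $\lesssim\sigma(AA')^{1/2}(A^{-1/4}+n^{-1/4})$. Summing over $A'$ and then $A$ bounds the expected coefficient of $\Psi(\Delta)$ by a constant times
$$\sigma Q^{1/2-r}\sum_{A\le Q}A^{-1/(8r)}+\sigma\sum_{A>Q}A^{1-2r}\lesssim\sigma Q^{1/2-r}.$$
This proves (12).

*Step 2: the empirical norm.* By (7), the vector $\Phi(s,t)=\{(\kappa_j\kappa_k)^{1/4}e_j(s)e_k(t)\}_{j,k}$ is bounded in $\ell^2$. The average of $\Phi\otimes\Phi$ over the design pairs therefore has Hilbert–Schmidt variance $\lesssim1/(nm)$. By (8), uniformly in $\Delta$,
$$\big|\|\Delta\|_n^2-\|\Delta\|_2^2\big|\le O_p\{(nm)^{-1/2}\}\|\Delta\|_\diamond^2\le o_p(\lambda_n^{1/2})\,\|\Delta\|_2\Psi(\Delta).\tag{13}$$

*Step 3: the second penalty.* Suppose that $C_0+\Delta\in\mathcal S^+$. Let $q=\lceil\lambda^{-1/(4r+1)}\rceil$, and let $\Pi$ be the orthogonal projection of Lebesgue $L^2$ onto the span of $e_1,\dots,e_q$. The trace of $C_0+\Delta$ on the orthogonal complement is non-negative. Hence
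$$-\nu\int\Delta(t,t)\,dt\lesssim\nu q^{1/2}\|\Delta\|_2+\nu E\int(X-\Pi X)^2\lesssim\lambda^{1/2}\|\Delta\|_2+\lambda,\tag{14}$$
where we used $E\int(X-\Pi X)^2\lesssim q^{-2r}$.

*Step 4: localization.* For $L>0$, let $\Delta=\theta(\hat C-C_0)$ with $\theta=\min\{1,L/\Psi(\hat C-C_0)\}$. By convexity, the objective at $C_0+\Delta$ is at most its value at $C_0$. Therefore
$$\tfrac12\|\Delta\|_n^2+\lambda\Psi(\Delta)\le\langle Z-C_0,\Delta\rangle_n+2\lambda\Psi(C_0)-\nu\int\Delta(t,t)\,dt .$$
Given $\delta>0$, choose $t$ so that $\Gamma_tt^{1/2-r}\le c_0/2$ and $\Gamma_t\lesssim1/\delta$ with probability at least $1-\delta$. By (12)–(14), with probability at least $1-\delta-o(1)$,
$$\tfrac12\|\Delta\|_2^2+\tfrac12\lambda\Psi(\Delta)\le c_1\lambda^{1/2}\|\Delta\|_2+c_1\lambda$$
for all admissible pairs. Here $c_1$ depends on $\delta$ but not on $L$. Thus $\Psi(\Delta)\le c_1^2+2c_1$. Any larger $L$ forces $\theta=1$, and the upper bound follows.

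*Step 5: the lower bound.* Take $X=\xi f$ with $\xi$ standard normal, $\|f\|_{\mathcal H}\le1$ and $\langle f,1\rangle=1/2$. Take standard normal errors and reveal the $\xi_i$. Applying the covariance operators to the constant function gives $\|f\otimes f-g\otimes g\|_2\ge\|f-g\|_2/2$. The Kullback–Leibler divergence is $nm\|f-g\|_2^2/2$. The usual regression argument (Tsybakov, 2009, Chapter 2) then gives the term $(nm)^{-2r/(2r+1)}$. Two values of $\operatorname{var}(\xi)$ at distance of order $n^{-1/2}$ give the term $n^{-1}$. ∎

### S3 A comparison principle

The next lemma reduces the spectrum of the estimator to an eigenvalue count. Write $\hat C=\hat C_{\lambda,\nu}$, and put
$$\hat W=W-V_{\hat C-C_0},\qquad\omega_x[f]=\omega[f]+x\|f\|_2^2 .$$

**Lemma 2.** *Let $\epsilon\in(0,1)$. With probability tending to one uniformly over $\mathcal P$, for all admissible $(\lambda,\nu)$ and all $x\ge0$,*
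$$\operatorname{ind}\{(1-\epsilon)C_0+\hat W-(1+\epsilon)\omega_x\}\le\#\{k:\zeta_k(\hat C)>x\}\le\operatorname{ind}\{(1+\epsilon)C_0+\hat W-(1-\epsilon)\omega_x\}.$$

*Proof.* Let $(g_k)$ be an orthonormal basis of $\mathcal H$ that diagonalizes the form $C_0$, and put $\theta_k=C_0[g_k]$. By Ky Fan's principle, the sum of all but the $q$ largest $\theta_k$ is at most $\sum_{k>q}\kappa_kC_0[e_k]\le\kappa_q^2\Psi(C_0)$. Optimizing over $q$ gives
$$d_0:=\sum_k\frac{\theta_k}{\theta_k+\lambda_0}\lesssim\lambda_0^{-1/(4r+1)}.$$
Assumption 3, the bound $\sum_kg_k(t)^2=K(t,t)\lesssim1$ and (6) imply
$$E\sum_{j,k}\frac{(C_n-C_0)[g_j,g_k]^2}{(\theta_j+\lambda_0)(\theta_k+\lambda_0)}\lesssim\frac{d_0^2}{n}\to0,\qquad E\sum_{j,k}\frac{U[g_j,g_k]^2}{(\theta_j+\lambda_0)\lambda_0}\lesssim\frac{d_0}{nm\lambda_0}\to0.$$
Thus, uniformly in $f$,
$$|(C_n-C_0)[f]|+|U[f]|\le o_p(1)\,(C_0+\lambda_0I)[f].$$

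The Hilbert–Schmidt norm of $D$ on $\mathcal H$ is $O_p\{(nm)^{-1/2}\}=o_p(\lambda_0^{1/2})$. Writing $\hat C=\sum f_l\otimes f_l$ and using Cauchy–Schwarz gives $\|\hat Cf\|_{\mathcal H}^2\le\Psi(\hat C)\,\hat C[f]$. By Proposition 1,
$$|D[\hat Cf,f]|\le o_p(1)\,(\hat C+\lambda_0I)[f].$$
Substituting in (10), with probability tending to one we have
$$\big|(\mathcal R_{\hat C}-C_0+\hat C-\hat W)[f]\big|\le\epsilon\,(C_0+\hat C+\omega)[f]\tag{15}$$
for all $f$ and all admissible pairs.

Let $\mathcal E$ be the span of the $L^2(p)$ eigenfunctions of $\hat C$ with eigenvalues above $x$. For nonzero $f\in\mathcal E$, (3) is an equality and $\hat C[f]>x\|f\|_2^2$. By (15), the form on the right of the lemma is then positive at $f$.

For $f$ orthogonal to $\mathcal E$ in $L^2(p)$, we have $\hat C[f]\le x\|f\|_2^2$. By (3) and (15), the form on the left is then non-positive at $f$. These two facts give the two inequalities. ∎

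### S4 A Weyl law for the noise

**Lemma 3.** *Fix a model in $\mathcal P$ and let $B=(\sigma/\lambda)^{2/(4r-1)}$. If $B\to\infty$ and $B^3/n\to0$, then $\operatorname{ind}(W-\lambda I)/B\to c_*$ in probability.*

*Proof.* Step 1 is a form of the classical bracketing argument (Reed and Simon, 1978, Section XIII.15). Step 3 uses Lindeberg's method, as in Chatterjee (2006).

*Step 1: local Fourier bases.* Cut $[0,1]$ into $J$ equal cells. Let $\mathcal H_J$ consist of the functions that are periodic, Sobolev of order $r$ and of mean zero on each cell. Its squared norm is the sum of $\int(f^{(r)})^2$ over the cells.

Consider the functions that have mean zero on each cell and vanish at all cell endpoints together with their first $r-1$ derivatives. They form a subspace of codimension $O(J)$ in both $\mathcal H$ and $\mathcal H_J$, and the two norms agree on it. Passing to $\mathcal H_J$ therefore changes the index by $O(J)$.

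Let $\phi_\alpha$ run over $(2J)^{1/2}\cos(2\pi Jlt)$ and $(2J)^{1/2}\sin(2\pi Jlt)$, $l\ge1$, each restricted to one cell. Put $x_\alpha=2\pi Jl/B$. Then
$$\#\{\alpha:x_\alpha\le y\}\le By/\pi,\qquad\sum_{x_\alpha>y}x_\alpha^{-2r}\lesssim By^{1-2r}.$$
Since $\lambda B^{2r}=\sigma B^{1/2}$, we must find $\operatorname{ind}(S-\Lambda)$, where
$$S_{\alpha\alpha'}=\frac{W[\phi_\alpha,\phi_{\alpha'}]}{\sigma B^{1/2}},\qquad\Lambda=\operatorname{diag}(x_\alpha^{2r}).$$
By (11), $ES_{\alpha\alpha'}^2\lesssim1/B$.

*Step 2: truncation.* Let $S_L$ and $\Lambda_L$ be the sections on $\{x_\alpha\le L\}$. Their size is $d\sim BL/\pi$. Extend $S_L$ by zeros where needed. For $\epsilon\in(0,1/2)$,
$$\operatorname{ind}(S_L-\Lambda_L)\le\operatorname{ind}(S-\Lambda)\le\operatorname{ind}\{(1-\epsilon)^{-1}S_L-\Lambda_L\}+\operatorname{ind}(S-S_L-\epsilon\Lambda).$$
To bound the last term, discard the indices with $x_\alpha\le\epsilon$. On the remaining ones, the index is at most $\epsilon^{-2}\|\Lambda^{-1/2}(S-S_L)\Lambda^{-1/2}\|_F^2$. Hence, uniformly in $J$,
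$$B^{-1}E\operatorname{ind}(S-S_L-\epsilon\Lambda)\lesssim\epsilon+\epsilon^{-1-2r}L^{1-2r}.\tag{16}$$

*Step 3: Gaussian replacement.* Fix $\gamma\in\{1,(1-\epsilon)^{-1}\}$ and a smooth $\varphi$ with compactly supported derivative. Put
$$F(A)=B^{-1}\operatorname{tr}\varphi(\gamma A-\Lambda_L).$$
By Fourier inversion and Duhamel's formula, the $k$th derivative of $F$ in a direction $A'$ is $O(\|A'\|_F^k)$ for $k=1,2,3$, uniformly in $A$ and $n$.

The matrix $S_L$ is a sum of $n$ independent centered terms. Since $\sum_{x_\alpha\le L}\phi_\alpha(t)^2=d$, (9) shows that the Frobenius norm of each term has third moment $O\{(B/n)^{3/2}\}$. Replace the terms one at a time by Gaussian matrices with the same covariance, and call their sum $G$. For every bounded $\chi$ with three bounded derivatives,
$$E\chi\{F(S_L)\}-E\chi\{F(G)\}=O(B^{3/2}n^{-1/2})\to0.\tag{17}$$

Next we pass to independent entries. Define
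$$h_{\alpha\alpha'}=\tfrac12\{YY'-C_0(T,T')\}\{\phi_\alpha(T)\phi_{\alpha'}(T')+\phi_{\alpha'}(T)\phi_\alpha(T')\}.$$
Distinct unordered pairs contribute uncorrelated terms to $\mathbb U$. We may therefore write $G_{\alpha\alpha'}=(2/B)^{1/2}\mathcal Z(h^\circ_{\alpha\alpha'})$, where $\mathcal Z$ is an isonormal Gaussian process on the $L^2$ space of $(X,\eta,\eta')$.

Let $v_J$ be the average of $v$ on each product of cells, and set
$$G'_{\alpha\alpha'}=(2/B)^{1/2}\,\mathcal Z\big[\{v_J(T,T')/v(T,T')\}^{1/2}h_{\alpha\alpha'}\big].$$
By orthonormality of the $\phi_\alpha$, these entries are independent up to symmetry. Their variances are $(1+1_{\alpha=\alpha'})v_J/B$, with $v_J$ evaluated on the corresponding cells.

Bessel's inequality, applied to $t\mapsto\{YX(t)-C_0(T,t)\}p(t)$, gives $\sum_{\alpha,\alpha'}E\{E(h_{\alpha\alpha'}\mid X,\eta)^2\}\lesssim d$. The same bound follows for $\sum E(h_{\alpha\alpha'}-h_{\alpha\alpha'}^\circ)^2$. Consequently
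$$E\|G-G'\|_F^2\lesssim B^{-1}\big(d+d^2\|v-v_J\|_\infty^2\big).$$
The Hoffman–Wielandt inequality now gives
$$\limsup_nE|F(G)-F(G')|\lesssim\|\varphi'\|_\infty L^{3/2}\|v-v_J\|_\infty.\tag{18}$$

*Step 4: the limiting spectrum.* Put $v'=\gamma^2v_J$ and
$$g_L(w)=\frac1\pi\int_0^L\frac{dx}{w+x^{2r}}.$$
We use the global law for a Gaussian matrix with a variance profile plus a bounded deterministic diagonal (Girko, 2001; see Ajanki et al., 2019, for existence and uniqueness). It states here that $B^{-1}$ times the eigenvalue counting measure of $\gamma G'-\Lambda_L$ converges weakly, in probability, to a compactly supported measure $\mu$ of mass $L/\pi$. For $\operatorname{Im}z>0$,
$$\int\frac{\mu(dy)}{z-y}=\int_0^1g_L\{w(s)\}\,ds,\qquad w(s)=z-\int_0^1v'(s,t)\,g_L\{w(t)\}\,dt.\tag{19}$$
Here $w$ is the unique bounded solution with positive imaginary part, and it is analytic in $z$.

Write $g=g_L(w)$. Then
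$$\int\log(z-y)\,\mu(dy)=\frac1\pi\int_0^1\!\!\int_0^L\log\{w(s)+x^{2r}\}\,dx\,ds+\frac12\iint v'(s,t)g(s)g(t)\,ds\,dt.\tag{20}$$
Indeed, (19) shows that the two sides have the same derivative in $z$, and both equal $(L/\pi)\log z+o(1)$ as $z\to i\infty$. As $z$ descends vertically to a real point $y_0$, the imaginary part of the left side tends to $\pi\bar\mu(y_0)$, where
$$\bar\mu(y_0)=\mu(y_0,\infty)+\tfrac12\mu\{y_0\}.$$

*Step 5: the constant.* Let $b=\{2r\sin(\pi/2r)\}^{-1}$. As $L\to\infty$, $g_L(w)\to bw^{-\beta}$ locally uniformly in the upper half-plane. For $z=0$, $L=\infty$ and $v'=v$, direct substitution shows that the equation for $w$ in (19) is solved by
$$w_*(s)=b^{1/(1+\beta)}\,e^{i\pi/(1+\beta)}\,u(s).$$
Its values lie in a compact subset of the open upper half-plane.

Equip bounded functions with the norm $\sup|h/w_*|$. Since $w_*$ has constant argument, the derivative of the limiting fixed-point map at $w_*$ has norm $\beta<1$. For small $|z|$, $1/L$ and $\|v'-v\|_\infty$, the map in (19) is therefore a contraction of a small ball around $w_*$ into itself. Its fixed point tends to $w_*$ as these three quantities tend to zero. By uniqueness, it is the solution of Step 4 when $\operatorname{Im}z>0$.

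We now evaluate (20) in this limit, using
$$\frac1\pi\int_0^\infty\log(1+wx^{-2r})\,dx=2rb\,w^{1/(2r)},\qquad\int v(\cdot,t)\,bw_*(t)^{-\beta}\,dt=-w_* .$$
As $|y_0|+1/L+\|v'-v\|_\infty\to0$, we obtain
$$\bar\mu(y_0)\to\frac b\pi\Big(2r-\frac12\Big)\operatorname{Im}\int_0^1w_*^{1/(2r)}=c_*.\tag{21}$$

*Step 6: conclusion.* Given a tolerance, choose $\delta$ so that (21) holds within that tolerance whenever all three quantities are at most $\delta$. Choose smooth functions with
$$1_{[\delta,\infty)}\le\varphi_-\le1_{(0,\infty)}\le\varphi_+\le1_{(-\delta,\infty)}.$$
Then $\int\varphi_-\,d\mu\ge\bar\mu(\delta)$ and $\int\varphi_+\,d\mu\le\bar\mu(-\delta)$. Use $\varphi_-$ with $\gamma=1$ for the lower bound, and $\varphi_+$ with $\gamma=(1-\epsilon)^{-1}$ for the upper bound.

Take $\epsilon$ small, then $L$ large, then $J$ large. This makes (16) and (18) arbitrarily small. Letting $n\to\infty$ in (17) and in the global law completes the proof. ∎

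### S5 Proof of Theorem 1

For an integer $q\ge0$, let $a_k=\kappa_{\max(k,q+1)}$, so that $|a|_1\lesssim(q+1)^{1-2r}$. Restricting a symmetric form $A$ to the closed span of $\{e_k:k>q\}$ gives
$$\operatorname{ind}(A-xI)\le q+x^{-2}\|A^{a,a}\|_F^2 .$$
By Proposition 1 and (8), $\Delta=\hat C_{\lambda'}-C_0$ satisfies $\|\Delta\|_\diamond=o_p(1)$ uniformly over $\lambda'\in[\lambda_0,\lambda]$. Also $\sigma^2/\lambda^2=B^{4r-1}$.

Apply Lemma 1(i) with $q=\lfloor B\rfloor$, and Lemma 1(iii) with $q=\lfloor\delta B\rfloor$ for arbitrary $\delta>0$. For fixed $\epsilon>0$, uniformly in $\lambda'$,
$$\operatorname{ind}(\pm W-\epsilon\lambda I)=O_p(B),\qquad\operatorname{ind}(\pm V_\Delta-\epsilon\lambda I)=o_p(B).\tag{22}$$

Lemma 2 with $x=\nu=0$ and subadditivity give, for small $\epsilon$,
$$N\Big(\frac{1+2\epsilon}{1-\epsilon}\lambda\Big)-\operatorname{ind}(-\hat W-\epsilon\lambda I)\le\operatorname{rank}(\hat C_\lambda)\le N\Big(\frac{1-2\epsilon}{1+\epsilon}\lambda\Big)+\operatorname{ind}(\hat W-\epsilon\lambda I).$$
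Together with (22), this proves (a).

Since $C_0\succeq0$, the same tools give
$$\min_{\lambda_0\le\lambda'\le\lambda}\operatorname{rank}(\hat C_{\lambda'})\ge\operatorname{ind}\{W-(1+2\epsilon)\lambda I\}-o_p(B),$$
$$\operatorname{rank}(\hat C_\lambda)\le\operatorname{ind}\{W-(1-3\epsilon)\lambda I\}+N\{\epsilon\lambda/(1+\epsilon)\}+o_p(B).$$
Because $\lambda\gtrsim1/n$, we have $B\lesssim n^{1/(4r-1)}\le n^{1/7}$. If $B\to\infty$, Lemma 3 therefore gives $\operatorname{ind}(W-x\lambda I)/B\to c_*x^{-2/(4r-1)}$ for every $x>0$. Letting $\epsilon\downarrow0$ proves (b) and (c). ∎

### S6 Proofs of Theorem 2 and Corollary 1

Let $\gamma_n=\psi_n'(0+)$.

*Step 1: $\gamma_n/\sigma\to\infty$.* Suppose instead that $\gamma_n\le t\sigma$ along a subsequence. Under the model in the hypothesis, fix a subspace $\mathcal E\subset\mathcal H$ of dimension $2R+1$ that is orthogonal in $L^2(p)$ to the range of $C_0$.

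If $\operatorname{rank}(\hat C_\psi)\le R$, some $f\in\mathcal E$ with $\|f\|_{\mathcal H}=1$ is orthogonal to the range of $\hat C_\psi$ in both $\mathcal H$ and $L^2(p)$. Adding $sf\otimes f$ to $\hat C_\psi$ increases the penalty by exactly $\psi_n(s)$. Optimality thus gives $\mathcal R_{\hat C_\psi}[f]\le\gamma_n$.

Since $\langle X_i,f\rangle=0$ and $\hat C_\psi f=0$, only the last two terms of (10) remain. By (8), Lemma 1(iii) with $a=\kappa$ and the second hypothesis,
$$\min\{W[f]:f\in\mathcal E,\ \|f\|_{\mathcal H}=1\}\le(t+1)\sigma\tag{23}$$
with probability tending to one.

By (9) and Lyapunov's theorem, the restriction of $W/\sigma$ to $\mathcal E$ converges in law to a centered Gaussian symmetric form. Its variance in a symmetric direction $F\in\mathcal E\otimes\mathcal E$ is $2E(h^\circ)^2$, where $h=\{YY'-C_0(T,T')\}F(T,T')$.

The variable $\varepsilon\varepsilon'F(T,T')$ is an orthogonal component of $h^\circ$. The variance is therefore at least $2\operatorname{var}(\varepsilon)^2\|F\|_2^2$, and the limit has full support. With positive probability it exceeds $(t+2)I$ on all of $\mathcal E$. This contradicts (23).

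*Step 2: a signal that is erased.* Choose $\gamma_n'\le\gamma_n$ with $\gamma_n'\to0$ and $\gamma_n'/\sigma\to\infty$. Let $q$ be the first index with $\kappa_q^2\le\gamma_n'/4$. Take $X=\xi\kappa_q^{1/2}e_q$, with $\xi$ and the errors standard normal. This model belongs to $\mathcal P$, and $\|C_0\|_2^2=\kappa_q^2\asymp\gamma_n'$.

On the unit ball of $\mathcal H$ we have $C_n[f]\le\{1+o_p(1)\}\kappa_q^2$. The Hilbert–Schmidt norm of $U$ on $\mathcal H$ is $O_p\{\kappa_q(nm)^{-1/2}\}$, which is $o_p(\gamma_n')$ because $(nm)^{-1}\le\sigma$. That of $W+V_{C_0}$ is $O_p(\sigma)$, by Lemma 1. Hence (10) gives $\mathcal R_0\preceq\gamma_nI/2$ with probability tending to one.

Convexity gives $\psi_n(\tau)\ge\gamma_n\tau$. On this event, the objective at any $C\in\mathcal S^+$ exceeds its value at zero by at least $\gamma_n\Psi(C)/2$. So $\hat C_\psi=0$, and its squared error is of order $\gamma_n'$. This proves Theorem 2.

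*The corollary.* If $m=O(n^{1/2})$, then $\lambda_n\le(nm)^{-2/3}+n^{-1}=O(\sigma)$, and Theorem 2 applies with $R=0$. If $m/n^{1/2}\to\infty$, then $B\to0$ at $\lambda=\lambda_n$. Theorem 1(a) then gives rank consistency, and Proposition 1 gives rate optimality. ∎

### S7 Proof of Theorem 3

*Step 1: the penalty dominates the noise.* Let $\omega^0$ be the form $\omega$ at $(\lambda_0,\nu(\lambda_0))$. Put
$$q=\lambda_0^{-1/(4r+1)},\qquad a_k=\{\nu(\lambda_0)+\lambda_0/\kappa_k\}^{-1}.$$
Then $\sum_k\langle f,e_k\rangle^2/a_k\lesssim\omega^0[f]$. Also $a_k\asymp q^{2r+1}\min\{1,(q/k)^{2r}\}$, so $|a|_s\lesssim q^{2r+1+1/s}$ for $s\ge1$.

By (6), $\sigma\lesssim q^{-2r-3/2-1/(4r)}$. Moreover $q\lesssim n^{1/9}$. Lemma 1(ii) with $\rho=8r$ gives
$$E\|W^{a,a}\|_{\rm op}\lesssim\sigma q^{2r+1}\big\{q^{1/2+1/(8r)}+qn^{1/(8r)-1/2}\big\}\lesssim q^{-1/(8r)}\to0 .$$

Lemma 1(iii) gives $\Xi_a=O_p(q^{1/2})$. Proposition 1 and (8) give $\|\tilde C_\lambda-C_0\|_\diamond=O_p(\lambda^{1/4})$, uniformly in $\lambda$. Since $\omega\succeq(\lambda/\lambda_0)^{1/4}\omega^0$,
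$$|V_{\tilde C_\lambda-C_0}[f]|\le O_p(q^{1/2}\lambda_0^{1/4})\,\omega[f]=o_p(1)\,\omega[f].$$
For any $\epsilon\le1/4$, we conclude that $|\hat W[f]|\le\epsilon\,\omega[f]$ for all $f$ and all $\lambda\in[\lambda_0,1]$, with probability tending to one uniformly over $\mathcal P$. We work on this event and that of Lemma 2. Write $\zeta_k=\zeta_k(C_0)$.

*Step 2: the upper bounds.* If $\zeta_k(\tilde C_\lambda)>x\ge0$, Lemma 2 supplies a $k$-dimensional subspace whose nonzero elements satisfy
$$(1+\epsilon)C_0[f]>\tfrac12\omega[f]+(1-\epsilon)x\|f\|_2^2 .$$
The min–max principle gives
$$(1+\epsilon)\zeta_k>\frac{\nu(\lambda)}{2\max p}+(1-\epsilon)x.$$
Letting $x\uparrow\zeta_k(\tilde C_\lambda)$ and renaming $\epsilon$ proves the upper bound in (4).

Next, $k\zeta_{2k}\le\sum_{j>k}C_0[e_j]\le\kappa_k\Psi(C_0)$, so $\zeta_k\lesssim k^{-2r-1}$. Hence $\zeta_k(\tilde C_\lambda)>0$ requires both $\zeta_k>0$ and $k\lesssim\nu(\lambda)^{-1/(2r+1)}$. This is (5).

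*Step 3: the lower bound.* We may assume $\zeta_k\ge\lambda^{1/2}$, since the bound is otherwise trivial. Let $\phi_j$ be the eigenfunctions of $C_0$ with positive eigenvalues, and let $\xi_j$ be the standardized scores. Since $\zeta_j^{1/2}\phi_j=E(\xi_jX)$, Bessel's inequality gives $\sum_j\zeta_j\|\phi_j\|_{\mathcal H}^2\le\Psi(C_0)$.

On the span of $\phi_1,\dots,\phi_k$, Cauchy–Schwarz then gives $\|f\|_{\mathcal H}^2\le\Psi(C_0)\|f\|_2^2/\zeta_k$. Since $\nu(\lambda)\le\lambda^{1/2}$, on this span
$$\omega[f]\lesssim\lambda^{1/2}\|f\|_2^2,\qquad C_0[f]\ge\zeta_k\|f\|_2^2 .$$
Lemma 2 shows that $\zeta_k(\tilde C_\lambda)>x$ whenever $0\le(1+\epsilon)x<(1-\epsilon)\zeta_k-c\lambda^{1/2}$. This proves the lower bound in (4). Rank consistency follows, and rate optimality is Proposition 1.

*Step 4: the converse.* For $R\ge1$, the Gaussian model with
$$C_0=\frac{\kappa_{2R}}{2R}\sum_{k\le2R}e_k\otimes e_k$$
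belongs to $\mathcal P$. By the Eckart–Young theorem, every kernel of rank at most $R$ has squared distance at least $\kappa_{2R}^2/(4R)\gtrsim R^{-4r-1}$ from $C_0$.

Suppose that an estimator has rank $o_p(\lambda^{-1/(4r+1)})$ uniformly over $\mathcal P$. Then there are integers $R_n\ge1$ with $R_n=o(\lambda^{-1/(4r+1)})$ that bound its rank with probability tending to one, uniformly. Along the models above with $R=R_n$, its squared error divided by $\lambda$ tends to infinity in probability. ∎
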